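# Faster Exact Algorithms for Clustering Binary Fingerprint Vectors with a Fixed Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem $k$BVC asks for a minimum number of Hamming balls of radius $k$ that cover a given set of binary fingerprint vectors. In its constrained version, $k$CBVC, the centers must be given vectors. When $k$ is fixed and $p$ clusters suffice, known methods find an optimal clustering in $p^{O(p)}$ time, up to a factor polynomial in the input size. We ask how many alternatives per cluster an exact search really has to examine. For every fixed $k$, we solve $k$BVC in $(\log p)^{O(p)}$ time and $k$CBVC in $2^{O(p(\log p)^{1-1/(2k-1)}\log\log p)}$ time. We solve 1BVC in $2^{O(p)}$ time, and approximate $k$BVC within $1+\varepsilon$ in $(2/\varepsilon)^{O(p)}$ time. These algorithms are deterministic, and their exponential factors do not depend on the vector length. With a recently reported Set Cover algorithm as a subroutine, the bound for 1BVC becomes $2^{o(p)}$.

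**Keywords:** oligonucleotide fingerprinting, clustering, Hamming distance, exact algorithm, parameterized complexity, separator

## 1. Introduction

In oligonucleotide fingerprinting, a DNA clone is described by its hybridization intensities against a sequence of probes, and clones with similar descriptions are grouped together. Figueroa et al. (2004) made this a discrete problem by rounding each intensity to 0, 1 or unknown. Cai et al. (2005) used a single threshold, so that the fingerprints are binary, and tolerated a few errors instead. Each of their clusters has a *representative fingerprint vector* (RFV), from which its members differ in at most $k$ positions. Minimizing the number of clusters is the problem $k$BVC, or $k$CBVC if the RFVs must be given vectors. Cai et al. proved both problems NP-hard and designed an A* search for 1BVC. It branches over the clusters containing a chosen vector, and they evaluated it experimentally.

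The same problems have since been studied in parameterized complexity. Gramm et al. (2003) treated a single cluster, and Friedrich et al. (2025) treated inputs with few known entries. The closest work is that of Eiben et al. (2021), who proved that both problems are fixed-parameter tractable in the radius $k$ and the number $p$ of clusters. For fixed $k$, their preprocessing leaves $p^{O(1)}$ vectors, after which exhaustive search takes $p^{O(p)}$ time. We know of no better earlier bound in terms of $p$, even for $k=1$.

That search pays for $p^{O(1)}$ alternatives per cluster. The cost looks hard to avoid, since a vector can belong to that many clusters, and it can be close to all the clusters under construction. We show that far fewer alternatives suffice. Their amortized number is polylogarithmic in $p$ for $k$BVC (Theorem 2.5) and constant for 1BVC (Theorem 2.9). For every fixed $k$ it is also constant if a fixed fraction of extra clusters is allowed (Theorem 2.6). For $k$CBVC it is $p^{o(1)}$, and polylogarithmic when $k=1$ (Theorem 2.12).

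Recent preprints report subexponential algorithms that contradict the Exponential Time Hypothesis, including one for Set Cover with small sets (see arXiv:2612.34699). Kundu et al. (2026) studied which parameterized problems inherit such algorithms. Hitting Set with sets of bounded size does, whereas a deterministic algorithm of this kind for Connected Vertex Cover would imply FPT = W[1]. The natural hitting set formulation of 1BVC has sets of unbounded size. We nevertheless reduce 1BVC to Set Cover with small sets, so that the reported algorithm solves it in $2^{o(p)}$ time. Only this last bound depends on those preprints.

The algorithms rest on two facts. First, RFVs that are spread over a distance $W$ can be separated by removing an $O(1/\sqrt W)$ fraction of them. Second, a $k$BVC instance of diameter $W$ needs only $W^{O(1)}$ alternatives per cluster, however long its vectors are. Several of the techniques have earlier sources. Separators are obtained from maps to the line, as in Feige et al. (2008). Tentative centers with a budget of changes come from Gramm et al. (2003). We count branches with few non-default steps in the manner of Kleitman and Winston (1982), and our exchanges by Hall's theorem resemble crown reductions (Chor et al., 2004). Lemma 2.8 adapts the sparsification method of Impagliazzo et al. (2001).

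Section 2 contains the algorithms and their analysis. Section 3 lists what remains open.

## 2. Theoretical study: Separators and exact algorithms

The input is a set $X$ of $n$ vectors of length $L$, called *points*, and an integer $p$. We identify vectors with subsets of $\{1,\dots,L\}$, so that $\operatorname{dist}(x,y)=|x\oplus y|$, where $\oplus$ denotes symmetric difference. *Moving the origin to $o$* replaces every vector $x$ by $x\oplus o$. An RFV, or *center*, *covers* the points within distance $k$ of it. A *cover* is a set of centers covering $X$, and $\operatorname{opt}(X)$ is the minimum size of a cover. To *solve* an instance is to find a minimum cover or to report that $\operatorname{opt}(X)>p$. In the *list version*, the centers must come from a given list. Both $k$BVC and $k$CBVC are special cases.

Throughout, $k\ge1$ is fixed, hidden constants may depend on $k$, and $p$ is at least a large constant. The notation $O^*$ hides a factor polynomial in the input size. We often use the bound

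$$\sum_{i\le j}\binom mi\le\bigl(e(1+m/j)\bigr)^j. \tag{1}$$

Each of our searches tries all alternatives and keeps the smallest cover found. To analyze it, we follow one *guided* branch, whose choices are dictated by a fixed cover. The search abandons any branch that exceeds the bounds proved for the guided branch.

### 2.1. *Reduction to instances of small diameter*

The first lemma is essentially due to Eiben et al. (2021). We include a proof because we need the list version.

**Lemma 2.1.** *For $k$BVC and for the list version, it suffices to solve instances with $n,L\le p^{O(1)}$.*

**Proof:** Suppose that $n$ exceeds a suitable polynomial in $p$. If $\operatorname{opt}(X)\le p$, some point $x$ has at least $n/p$ points $y$ within distance $2k$, and we reject if there is no such $x$. Apply the sunflower lemma (Erdős and Rado, 1960) to the sets $x\oplus y$ of the most frequent size. In polynomial time it gives points $y_i=o\oplus P_i$, for $0\le i\le 3kp+1$, where the $P_i$ are disjoint and have a common size $\ell\le 2k$.

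If $p$ centers cover all the $y_i$ with $i\ge1$, then one center $c$ covers more than $3k$ of them. As $|c\oplus o|\le3k$, one of these has $P_i$ disjoint from $c\oplus o$. Then $k\ge|c\oplus o|+\ell\ge\operatorname{dist}(c,y_0)$. So deleting $y_0$ from $X$, while keeping the list, does not change the covers of size at most $p$. We repeat this until $n\le p^{O(1)}$.

Next, join two points when their distance is at most $2k$. The connected components can be solved separately. In one component, move the origin to a point. The union $U$ of the points then has at most $2kn$ elements. A center $c$ that covers a point has $|c\setminus U|\le k$, and its distances to the points depend only on $c\cap U$ and $|c\setminus U|$. So $k$ coordinates outside $U$ suffice. □

We assume these bounds from now on, and ignore centers that cover no point. Only $p^{O(1)}$ centers remain. For $Y\subseteq X$, let $Y^+$ be the set of points of $X$ within distance $2k$ of $Y$.

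**Lemma 2.2.** *There are constants $\delta>0$ and $w_0$ with the following property. Given $w_0\le W_0\le L$, one can list in polynomial time partitions $X=Y\cup X_1\cup X_2$, each with an integer $W\ge W_0$, such that for every cover $C$ of size $t$, one of them satisfies:*

*(a) no center covers both a point of $X_1$ and a point of $X_2$;*

*(b) $Y^+$ has diameter $O(W)$, and only $O(t/\sqrt W)$ centers of $C$ cover points of $Y^+$;*

*(c) each $X_i$ is covered by at most $(1-\delta)t$ centers of $C$ or has diameter at most $4W_0$.*

**Proof:** Let $w$ be the least integer such that some $o\in C$ has more than $t/2$ centers of $C$ within distance $w$. Move the origin to $o$. Call an ordered pair $(c,c')$ of centers of $C$ *far* if $|c|\le w$ and $\operatorname{dist}(c,c')\ge w$. By the minimality of $w$, there are at least $t^2/4$ far pairs.

Put $W=\max(w,W_0)$. We shall choose a function $g$ with $|g(x)-g(y)|\le\operatorname{dist}(x,y)$ and $g(x)\ge|x|-2W$, and split $X$ into

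$$Y=\{|g|\le k\},\qquad X_1=\{g<-k\},\qquad X_2=\{g>k\}.$$

This gives (a) and the diameter bound in (b). A center covering a point of $Y^+$, $X_1$ or $X_2$ has $|g|\le4k$, $g<0$ or $g>0$, respectively. Let $r$ be a uniformly random integer in $(W,2W]$.

If $w\le W_0$, take $g(x)=|x|-r$. For some $r$, at most $(8k+1)t/W$ centers have $|g|\le4k$. Fewer than $t/2$ centers have $g>0$, and $X_1$ has diameter at most $4W_0$.

If $w>W_0$, take

$$g(x)=\max\{|x|-r,\ f(x)-\theta\},\qquad f(x)=\sum_{i\in x}\sigma_i .$$

Here $\theta$ is a uniformly random integer in $[-6\sqrt w,6\sqrt w]$, and the $\sigma_i$ are four-wise independent uniform signs. We draw the signs from a space of polynomial size (Alon et al., 1986), enlarged to be closed under negation. The choices of $r$, $\theta$ and $\sigma$ are independent. Each center has $|g|\le4k$ with probability $O(1/\sqrt w)$.

For a far pair, $S=f(c')-f(c)$ is a symmetric sum of at least $w$ signs, and $\mathbb E S^4\le3(\mathbb ES^2)^2$. The Paley–Zygmund inequality gives $\Pr(S\ge\sqrt w/2)\ge3/32$. Chebyshev's inequality gives $\Pr(|f(c)|>5\sqrt w)\le1/25$. So with probability at least $1/20$ we have both $S\ge\sqrt w/2$ and $|f(c)|\le5\sqrt w$. In that case $f(c)<\theta<f(c')$ with probability at least $1/25$, provided $w_0$ is large. Hence $g(c)<0<g(c')$ with probability at least $1/500$.

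Let $t_-$ and $t_+$ count the centers with $g<0$ and $g>0$. Then $\mathbb E(t_-t_+)\ge t^2/2000$. With $\delta=1/4000$, both counts are therefore at least $\delta t$ with probability at least $\delta$. By Markov's inequality, one such outcome has only $O(t/\sqrt w)$ centers with $|g|\le4k$. It satisfies (b) and (c).

The list is obtained by trying all $o,w,r,\theta$ and $\sigma$. □

Call a set of centers a *good start* if it covers $Y$ and is contained in some minimum cover of $X$.

**Lemma 2.3.** *Fix $W_0\ge w_0$. Suppose that the following hold for every subset of the input points, with $t\le p$ denoting its optimum.*

*(i) Given $t$ and a partition satisfying Lemma 2.2 for a minimum cover, one can list sets of centers that include a good start in $2^{\alpha t}p^{O(1)}$ time.*

*(ii) If the subset has diameter at most $4W_0$, it can be solved in time $T_0$.*

*Then the instance can be solved in $2^{O(\alpha p+\log^2p)}\,T_0$ time. Condition (i) always holds with $\alpha=O(\log p/\sqrt{W_0})$.*

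**Proof:** A set of diameter at most $4W_0$ is solved by (ii). For any other set, try every positive $t$ up to the current budget, every listed partition, and every set $C_0$ listed by (i). Remove the points covered by $C_0$ from $X_1$ and $X_2$, and treat the two remainders recursively with budget $(1-\delta)t$.

For the right choices, (c) ensures that both remainders are solved. By (a), their minimum covers together with $C_0$ form a minimum cover. The recursion has depth $O(\log p)$ and its budgets decrease geometrically, which gives the time bound.

Finally, the centers of the minimum cover that cover points of $Y$ form a good start. By (b), it is enough to list all sets of $O(t/\sqrt{W_0})$ centers. □

### 2.2. *$k$BVC is solvable in $(\log p)^{O(p)}$ time*

An *anchor* is a pair $(a,d)$, where $a$ is a vector and $0\le d\le k$. It stands for a center within distance $d$ of $a$. It *settles* a point $y$ if $\operatorname{dist}(a,y)\le k-d$, in which case every such center covers $y$. A *piece* of $y$ is an anchor $(b,d)$ with $b\subseteq y$ and $|y\setminus b|\le k$. If $c$ covers $y$, then $(c\cap y,|c\setminus y|)$ is a piece of $y$ that settles $y$.

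The expensive step in a direct search is deciding which anchor is responsible for an unsettled point. We postpone this decision by putting the point into buffers. If a buffer is small compared with the number of anchors nearby, those anchors can cover it without any decision. If it is large, we can afford to improve many anchors at once.

**Theorem 2.4.** *An instance of $k$BVC of diameter at most $W$, where $W\ge2$, can be solved in $O^*(W^{O(p)})$ time.*

**Proof:** It suffices to find a cover of size at most $p$ when one exists, since all smaller budgets can be tried. Move the origin to a point, so that all points have size at most $W$. We only use anchors with $|a|\le W+k$.

A *core* is a pair $\kappa=(K,\rho)$, where $K$ is a vector and $0\le\rho\le2k$. A point $y$ is *attached* to $\kappa$ if $K\subseteq y$ and $|y\setminus K|=\rho$. An anchor $(a,d)$ *serves* $\kappa$ if

$$K\subseteq a\quad\text{and}\quad|a\setminus K|+\rho\le k+d .$$

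Put $D=(2k+1)(W+k+1)^{2k}$. A point has at most $D$ pieces and is attached to at most $D$ cores. An anchor serves at most $D$ cores.

The search keeps a multiset of at most $p$ anchors and, for each core $\kappa$, a buffer $Z(\kappa)$ of attached points. Let $\lambda(\kappa)$ be the number of anchors serving $\kappa$. The core *overflows* if $\lambda(\kappa)<4^kD|Z(\kappa)|$. A point $y$ is *shielded* if it is attached to a core whose buffer contains a point $z$ with $|y\setminus z|\le k$. The search is shown in Figure 1.

```
start with no anchors and empty buffers
repeat
    if some core overflows, flush the first such core:
        do nothing (default), or perform an upgrade
        empty the buffer of that core
    else if some point is neither settled nor shielded, take the first such y:
        select y (default): put it into the buffer of every core
            to which it is attached,
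        or create a new anchor that is a piece of y
    else complete the anchors to a cover and stop
```

*Figure 1.* The search for instances of small diameter.

If $\rho\le k$, one buffer entry shields every attached point, so the buffer never has two entries.

An *upgrade* at a core $\kappa=(K,\rho)$ with $h$ entries chooses an integer $j\ge h/(2^{k+1}D)$, a set of $j$ anchors serving $\kappa$, a set of $j$ entries, and one piece of each chosen entry.

- If $\rho>k$, the chosen anchors are replaced by the chosen pieces. No correspondence between the two sets is needed.
- If $\rho\le k$, then $h=j=1$. For the chosen piece $(b,d')$, the chosen anchor $(a,d)$ is replaced by $(a\cup b,d')$.

Since $\kappa$ overflows, both $h$ and $\lambda(\kappa)$ are $O(D^2j)$. By (1), there are $D^{O(j)}$ upgrades for each $j$.

*Completion.* Suppose that no core overflows and that every point is settled or shielded. Any set $\mathcal K$ of cores is served by at least

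$$\sum_{\kappa\in\mathcal K}\lambda(\kappa)/D\ \ge\ \sum_{\kappa\in\mathcal K}4^k|Z(\kappa)|$$

anchors. By Hall's theorem, we can give every core $\kappa$ its own $4^k|Z(\kappa)|$ anchors that serve it. Consider a core $(K,\rho)$ with a nonempty buffer.

If $\rho\le k$, take one of its anchors $(a,d)$ and delete $\min(d,|a\setminus K|)$ elements of $a\setminus K$ from $a$. The resulting center is within distance $k-\rho$ of $K$, so it covers all attached points.

If $\rho>k$, use one anchor for each entry $z$ and each of the at most $4^k$ sets $Q\subseteq z\setminus K$ of size $\rho-k$. Place its center at $K\cup Q$, which is within distance $|a\setminus K|+\rho-k\le d$ of $a$. A point shielded by $z$ at this core shares at least $\rho-k$ elements with $z$ outside $K$. So it contains one of these centers and is at distance $k$ from it.

For every unused anchor $(a,d)$, place a center at $a$. Each anchor has moved by at most its own $d$, so the settled points are covered as well. We obtain a cover of size at most $p$.

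*The guided branch.* Fix a cover $C$ with $|C|\le p$, and for each point $y$ fix a center $c(y)\in C$ covering it. We maintain that the anchors belong to distinct centers of $C$, and that the anchor of $c$ has the form $(a,|c\setminus a|)$ with $a\subseteq c$.

When the search takes a point $y$ whose center $c=c(y)$ has no anchor, we create $(c\cap y,|c\setminus y|)$. Otherwise we select $y$. If $(a,d)$ is the current anchor of $c(y)$, call $(a\cap y,|y\setminus a|)$ the *home* of $y$. Since $\operatorname{dist}(a,y)\le k+d$, this is a core, $y$ is attached to it, and $(a,d)$ serves it. An entry $y\in Z(\kappa)$ is *useful* if $\kappa$ is its current home and $(a,d)$ does not settle it.

At a flush of $h$ entries, we do nothing if fewer than $h/(2D)$ of them are useful. Otherwise we choose one useful entry $y$ for each center $c$ that has one, and upgrade the anchor of $c$ using the piece $(c\cap y,|c\setminus y|)$.

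This upgrade is legal. If $y$ and a later entry $y'$ of the same buffer have the same center $c$, then $c\cap y\ne c\cap y'$. Indeed, equality would give $|y'\setminus y|\le|y'\setminus c|\le k$, and $y$ would have shielded $y'$. For useful entries these intersections agree on $a$, so each center has at most $2^{|c\setminus a|}\le2^k$ useful entries. Thus $j\ge h/(2^{k+1}D)$.

The upgrade preserves the form of the anchors, and it strictly decreases $d$ in each anchor involved. For $\rho>k$, this follows from

$$k<|y\setminus a|\le|y\setminus c|+d\le k-|c\setminus y|+d .$$

For $\rho\le k$, we take $d'=|c\setminus(a\cup y)|$ as the second component of the piece. Here $y$ meets $c\setminus a$, since otherwise $\operatorname{dist}(a,y)=\operatorname{dist}(c,y)-d$ and $y$ would be settled. So $d'<d$. Hence the numbers $j$ of all upgrades sum to at most $kp$.

*The length of the branch.* The *signature* of a selection of $y$ consists of $c=c(y)$, the current anchor of $c$, the set $c\cap y$, and $|y|$. At most $p(k+1)^2(W+k+1)^k\le pD$ signatures occur.

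Consider two consecutive selections with the same signature, of $y$ and then of $y'$. They have the same home, and $|y'\setminus y|\le k$. As $y'$ was not shielded, the entry of $y$ in that home was flushed in between. The anchor of $c$ did not change during this time. So that entry was useful, and the flush performed no upgrade.

Suppose that $N$ selections have been made so far. They produced at most $DN$ entries. In flushes without an upgrade, at most a fraction $1/(2D)$ of the entries are useful. Therefore $N\le pD+N/2$, and $N\le2pD$. There are thus at most $2pD^2$ flushes, and the branch reaches completion within $5pD^2$ steps.

*The number of branches.* At most $(k+1)p$ of these steps are not default. By (1), their positions can be chosen in $D^{O(p)}$ ways. The sequence of numbers $j$ can be chosen in at most $2^{kp}$ ways, and the creations and upgrades in $D^{O(p)}$ ways. Since $D=W^{O(1)}$, the theorem follows. □

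**Theorem 2.5.** *For every fixed $k$, $k$BVC can be solved in $O^*((\log p)^{O(p)})$ time.*

**Proof:** Apply Lemma 2.3 with $W_0=\lceil\log^2p\rceil$ and $\alpha=O(1)$. Condition (ii) is supplied by Theorem 2.4. □

**Theorem 2.6.** *For fixed $k$ and $0<\varepsilon\le1$, given an instance of $k$BVC with $\operatorname{opt}(X)\le p$, one can find a cover of size at most $(1+\varepsilon)\operatorname{opt}(X)$ in $O^*((2/\varepsilon)^{O(p)})$ time.*

**Proof:** Apply Lemma 2.1 with $2p$ in place of $p$, and guess the optimum of each component. We recurse as in Lemma 2.3. At depth $i$, use $W_0=\lceil A(i+1)^4/\varepsilon^2\rceil$ for a large constant $A$.

Given a set with optimum $t$, guess a partition from Lemma 2.2 and the optima $t_1,t_2$ of its two sides. By (a), $t_1+t_2\le t$. Cover $Y$ on its own with $O(t/\sqrt W)$ centers, which takes $W^{O(t/\sqrt W)}=2^{O(t)}$ time by Theorem 2.4. Any set or side of diameter at most $4W_0$ is solved by Theorem 2.4. The other sides are treated recursively.

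The optima at each depth sum to at most $\operatorname{opt}(X)$. So the sets $Y$ cost at most

$$\sum_{i\ge0}O\!\left(\frac{\varepsilon\operatorname{opt}(X)}{\sqrt A\,(i+1)^2}\right)\le\varepsilon\operatorname{opt}(X)$$

centers in total. There are $2^{O(\log^2p)}$ calls. A call at depth $i$ has $t\le(1-\delta)^ip$, so it takes $O^*(W_0^{O(t)})=O^*((2/\varepsilon)^{O(p)})$ time. □

### 2.3. *1BVC is solvable in single-exponential time*

Let $k=1$. The *lower centers* of a point $y$ are $y$ itself and the sets obtained by deleting one element of $y$. Any other center covering $y$ has one more element than $y$, and we say that it covers $y$ *from above*. Two distinct points have at most one common lower center, namely their intersection.

We first remove the factor $\log p$ from the bound on $\alpha$.

**Lemma 2.7.** *For 1BVC, condition (i) of Lemma 2.3 holds with $\alpha=O(\log W_0/\sqrt{W_0})$.*

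**Proof:** We may assume that $Y$ is nonempty. Let $C$ be the minimum cover, and let $s=O(t/\sqrt W)$ bound the number of its centers that cover points of $Y^+$. Move the origin to a point of $Y^+$, so that all points of $Y^+$ have size $O(W)$.

Scan $Y^+$. At each point not yet covered, either choose one of its lower centers or pass. The guided branch chooses a lower center in $C$ whenever there is one. It makes at most $s$ choices. It passes $O(Ws)$ times, because the passed points are covered by $C$ from above. By (1), there are $W^{O(s)}$ branches.

Let $C_0$ be the set of chosen centers, and let $Z$ be the set of points of $Y^+$ not covered by $C_0$. Then $|Z|=O(Ws)$. Let $C_1$ consist of the centers of $C$ that cover a point of $Y\cap Z$. For $c\in C_1$, let $Z_c$ be the set of points of $X$ covered by $c$ but not by $C_0$. Then $Z_c\subseteq Z$, and $c$ covers all of $Z_c$ from above.

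If $Z_c$ is a single point, replace $c$ by that point. The cover remains minimum. These replacements form a subset of $Z$ of size at most $s$, for which there are $W^{O(s)}$ possibilities.

For every other $c\in C_1$, put $N(c)=\{z\cap z':z,z'\in Z_c,\ z\ne z'\}$. The centers in $N(c)$ cover $Z_c$. If some $j$ of these sets had a union of size less than $j$, exchanging the $j$ centers for that union would give a smaller cover. By Hall's theorem, there are therefore distinct representatives $b_c=z_c\cap z'_c\in N(c)$.

Since $c=z_c\cup z'_c$ and the $b_c$ are distinct, the unordered collection of all pairs $(b_c,z_c)$ and $(b_c,z_c')$ determines these centers. It consists of at most $2s$ of the $O(W^2s)$ pairs formed by a point of $Z$ and one of its lower centers. Again there are $W^{O(s)}$ possibilities.

We have listed $W^{O(s)}$ sets. One of them is $C_0\cup C_1$ after the replacements, and it is a good start. Finally, $s\log W=O(t\log W_0/\sqrt{W_0})$. □

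**Lemma 2.8.** *An instance of 1BVC of diameter at most $W$, where $W\ge2$, can be solved in $O^*(2^{O(p\log W/W)})$ time with an oracle for Set Cover. Each query has at most $\Delta p$ elements and sets of size at most $\Delta$, where $\Delta=W^{O(W)}$.*

**Proof:** Move the origin to a point. Put $D=W+1$, $M=D^2$, and $\theta_i=M^{D+1-i}$ for $0\le i\le D$. Each point starts with a list of its at most $D$ lower centers. Its *level* is the number of entries deleted from its list. A center is *crowded at level $i$* if it is on the lists of at least $\theta_i$ uncovered points of level $i$.

While some center is crowded, take a center $b$ crowded at the largest possible level $i$. Either choose $b$, or delete $b$ from the lists of exactly $\theta_i$ of those points. The branch guided by a minimum cover $C$ chooses $b$ exactly when $b\in C$. So it makes at most $p$ choices and never deletes a center of $C$.

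For every $j\ge1$, a center is always on the lists of at most $\theta_j$ uncovered points of level $j$. Indeed, no center is crowded at level $j$ just before a deletion step at level $j-1$. The promoted points have no common lower center other than $b$, even in pairs, so each count rises by at most one.

Charge each point that reaches level $i+1$ to the first chosen center that covers it. If there is none, charge it to any center of $C$ that covers it. Consider a center just before it is chosen, or at the end if it is never chosen. Each point charged to it is either covered by it from above, or is an uncovered point of level greater than $i$ that has it on its list. So the center receives at most $D+\sum_{j>i}\theta_j\le3\theta_i/M$ charges.

Consequently there are at most $3p/M$ deletion steps at each level $i<D$, and at most $3p/D$ in all. By (1), the number of branches is $O^*(2^{O(p\log W/W)})$.

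At the end no center is crowded. Each center of $C$ then covers at most $D+\sum_j\theta_j\le\Delta:=3\theta_0$ of the remaining points, so at most $\Delta p$ points remain. Ask the oracle for a minimum cover of them by the centers that cover at most $\Delta$ of them. □

The last part of the next theorem uses the following result of Koana, Kumabe and Nederlof. We take its statement from arXiv:2612.34699 and use it as a black box.

> **(SC)** The minimum size of a cover of $N$ elements by given sets of size at most $\Delta$ can be computed in $O^*(2^{O(\eta\log(1/\eta)N)})$ time, where $\eta=\Delta/\sqrt{\log N}\le1/3$.

**Theorem 2.9.** *For every $W\ge w_0$, 1BVC can be solved in $O^*(2^{O(p\log W/\sqrt W+\log^2p)})$ time with an oracle for Set Cover on at most $\Delta p$ elements with sets of size at most $\Delta=W^{O(W)}$. Without an oracle, it can be solved in $O^*(2^{O(p)})$ time. Given (SC), it can be solved in*

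$$O^*\bigl(2^{O(p/(\log\log p)^{1/3})}\bigr)$$

*time.*

**Proof:** The first statement combines Lemmas 2.3, 2.7 and 2.8. For the second, take $W=w_0$ and answer the queries by dynamic programming over subsets of elements.

For the third, take $W=\lceil(\log\log p)^{3/4}\rceil$, so that $\Delta=(\log p)^{o(1)}$. Pad each query with singleton sets to $N=\Delta p$ elements. Then (SC) takes $2^{p(\log p)^{-1/2+o(1)}}$ time, and polynomially many calls recover a minimum cover by self-reduction. Finally, $\log W/\sqrt W=O((\log\log p)^{-1/3})$. The reduction is deterministic, and a randomized subroutine can also be used after its error probability is reduced by repetition. □

The theorem also removes the dimension from the elementary $d^p$ branching bound for a geometric covering problem.

**Corollary 2.10.** *Whether given points in $\mathbb Q^d$ can be covered by $p$ axis-parallel lines can be decided in $O^*(2^{O(p)})$ time, and in $O^*(2^{o(p)})$ time given (SC). The exponents do not depend on $d$.*

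**Proof:** Encode a point $x$ by the set $\{(i,x_i):1\le i\le d\}$. The points on an axis-parallel line have a common lower center. Conversely, a center of size $d-1$ covers only points of one such line. A center of size $d$ covers at most one point. A center of size $d+1$ covers at most two, and they differ in one coordinate. So the question is an instance of 1BVC. □

### 2.4. *$k$CBVC is solvable in $2^{o(p\log p)}$ time*

Theorem 2.4 and Lemma 2.7 move centers freely, which $k$CBVC does not allow. For instances of small diameter we instead use a second kind of cut. It may meet many clusters, but it misplaces few points of each.

**Lemma 2.11.** *An instance of the list version of diameter at most $W$, where $W\ge2$, can be solved in $O^*(W^{O(W^{k-1}p)})$ time.*

**Proof:** A cover of size one is found directly. Let $C$ be a minimum cover of size $t\ge2$, and put $B=W^{k-1}t$. We list $W^{O(B)}p^{O(1)}$ partitions $X=X_1\cup X_2$. For one of them, $X_1$ and $X_2$ are covered by complementary subsets of $C$, each of size at most $(1-\delta)t$. Recursing as in Lemma 2.3 then proves the lemma.

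Choose $o$ and $w$ as in the proof of Lemma 2.2, and move the origin to $o$. Then $1\le w\le W+2k$, and all points and centers have size $O(W)$. For each point $y$, fix a center $c(y)\in C$ covering it.

Scan the points, skipping those settled by an anchor already created. For each remaining point $y$, either create a piece of $y$ or put $y$ into a set $Z$. With $c=c(y)$, the guided branch creates $(c\cap y,|c\setminus y|)$ if $|c\setminus y|<k$. Otherwise $|c\setminus y|=k$ and $y\subseteq c$, and it puts $y$ into $Z$. Each center gives rise to $O(W^{k-1})$ anchors and $O(W^k)$ points of $Z$. By (1), there are $W^{O(B)}$ branches.

Let $\pi$ be a power of two in $[1/(12w),1/(6w)]$. Let $R$ contain each coordinate with probability $\pi$, pairwise independently, using a sample space of polynomial size. Let $r$ be an independent uniformly random integer in $(w,2w]$. Call a vector $x$ *inner* if $|x|\le r$ and $x\cap R=\emptyset$, and *outer* otherwise.

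Fix $r$ and a far pair $(c,c')$. If $|c'|>r$, exactly one of the two is inner with probability at least $1-w\pi\ge5/6$. Otherwise $|c\cup c'|\le3w$. Then exactly one is inner whenever $R$ meets $c\cup c'$ in a single element and that element lies in $c\oplus c'$. This has probability at least $w\pi(1-3w\pi)\ge1/24$. As in Lemma 2.2, with probability bounded below by a positive constant there are at least $\delta t$ centers of each kind.

Call $y\in Z$ *exceptional* if $y$ and $c=c(y)$ are of different kinds. Since $y\subseteq c$, this requires $|c|\le2w+k$, which leaves $O(w^kt)$ candidates. It also requires that $R$ meets the $k$-element set $c\setminus y$, or that $|y|\le r<|c|$. That event has probability $O(1/w)$. So the expected number of exceptional points is $O(B)$. By Markov's inequality, some outcome has $O(B)$ exceptional points and at least $\delta t$ centers of each kind.

Try all $o,w,R$ and $r$. Guess the exceptional subset of $Z$, and guess for each anchor whether its center is inner. By (1), there are $W^{O(B)}$ such guesses. Let $X_1$ consist of the points of $Z$ whose centers are inner, together with the points settled by anchors of inner centers. Let $X_2$ be the rest. The inner centers cover $X_1$ and the outer centers cover $X_2$. □

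**Theorem 2.12.** *For every fixed $k$, the list version, and in particular $k$CBVC, can be solved in*

$$O^*\bigl(2^{O(p(\log p)^{1-1/(2k-1)}\log\log p)}\bigr)$$

*time. For 1CBVC this is $O^*((\log p)^{O(p)})$.*

**Proof:** Apply Lemmas 2.3 and 2.11 with $W_0=\lceil(\log p)^{2/(2k-1)}\rceil$. Both $\log p/\sqrt{W_0}$ and $W_0^{k-1}$ are $O((\log p)^{1-1/(2k-1)})$. □

## 3. Conclusions and future work

For every fixed radius, both fingerprint clustering problems can be solved exactly in $2^{o(p\log p)}$ time, up to a polynomial factor. With unrestricted RFVs, polylogarithmically many alternatives per cluster suffice, and at radius one a constant number suffices. These bounds are asymptotic. The constants are large, we have not implemented the algorithms, and we prove no matching lower bounds.

The main open question is whether $k$BVC can be solved exactly in $2^{O(p)}$ time for $k\ge2$. By Lemma 2.3 and Theorem 2.4, it would be enough to extend Lemma 2.7 to larger radii. The difficulty is that the centers moved in Theorem 2.4 may also be needed for points outside $Y^+$. We also do not know whether $k$CBVC can be solved as fast as $k$BVC, even for $k=1$.
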